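\documentclass[11pt]{article}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}

\begin{document}

\title{\bf Tight Bounds on Pure Dynamic Programming\\ for Monotone Line Sum Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In {\em monotone line sum optimization}, each row and column of an $m\times n$ $(0,1)$-matrix is charged a given function of its sum, and a cheapest matrix with nonincreasing row and column sums is sought. Kouteck\'y and Onn solved this problem in polynomial time by dynamic programming. We show that for $400\le m\le n$ the smallest {\em pure} dynamic program for it, that is, the smallest $(\min,+)$ circuit, has size $\Theta(m^3n^2)$. For $n\times n$ matrices with a prescribed number of ones, the worst-case size is $\Theta(n^7)$. For graphs on $N$ vertices with nonincreasing degrees, the corresponding sizes are $\Theta(N^5)$ and $\Theta(N^7)$. The circuit lower bounds are unconditional, and the upper bounds improve the known worst-case running times.

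\medskip\noindent{\bf Keywords:} row sum, column sum, degree sequence, dynamic programming, tropical circuit

\medskip\noindent{\bf MSC:} 05B20, 05C07, 68Q17, 90C27, 90C39
\end{abstract}

\section{Introduction}

Write $[n]=\{1,\dots,n\}$. The {\em lines} of an $m\times n$ matrix are its rows and columns, and we denote their sums by $r_1,\dots,r_m$ and $c_1,\dots,c_n$. The matrix is {\em monotone} if both of these tuples are nonincreasing. Our subject is the following problem of Kouteck\'y and Onn \cite{KO}.

\medskip\noindent{\bf Monotone Line Sum Optimization.}
The data are tables $f_i:\{0,\dots,n\}\to\Z$ for $i\in[m]$ and $g_j:\{0,\dots,m\}\to\Z$ for $j\in[n]$. Over all monotone $A\in\{0,1\}^{m\times n}$, minimize
$$\sum_{i=1}^m f_i(r_i)+\sum_{j=1}^n g_j(c_j)\ .$$

As an example, let $m=2$, $n=3$, $f_1(x)=(x-3)^2$, $f_2(x)=(x-1)^2$, and $g_j(x)=2(x-1)^2$ for all $j$. The optimal value is $1$, attained with $r=(2,1)$ and $c=(1,1,1)$ by
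$$A=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}.$$

The problem is solved in \cite{KO} by shortest path computations in acyclic digraphs that depend only on $m,n$, and whose edge lengths are sums of table entries. We determine how efficient such an algorithm can be, in the following more general model. A {\em circuit}, or {\em pure dynamic program}, is an acyclic digraph with a designated output node. Each source holds an arbitrary affine function of the table entries with integer coefficients, possibly negative. Each other node takes the minimum or the sum of its two predecessors. The {\em size} is the number of nodes. A circuit {\em solves} the problem for given $m,n$ if it outputs the optimal value for all tables. A shortest path formulation as above with $a$ edges gives a circuit of size $O(a)$.

\begin{theorem}\label{lower}
For $400\le m\le n$, every circuit solving monotone line sum optimization over $m\times n$ matrices has size $\Omega(m^3n^2)$.
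\end{theorem}

All implied constants in this article are absolute, and $m\le n$ can be arranged by transposing. The bound is attained by a shortest path formulation.

\begin{theorem}\label{upper}
Monotone line sum optimization is solved by a circuit of size $O(m^3n^2)$, and an optimal matrix can be found with $O(m^3n^2)$ arithmetic operations and comparisons.
\end{theorem}

In the line sum problem as posed in \cite{Onn1}, the number of ones is also prescribed. For monotone square matrices this raises the exponent from five to exactly seven.

\begin{theorem}\label{ones}
For every $0\le e\le n^2$, optimization over monotone $n\times n$ matrices with exactly $e$ ones is solved by a circuit of size $O(n^7)$. For $e=\lfloor n^2/2\rfloor$, every circuit solving it has size $\Omega(n^7)$.
\end{theorem}

The analogous problem for graphs, {\em monotone degree sequence optimization}, is to minimize $\sum_{i=1}^N f_i(d_i)$ over simple graphs on $[N]$ whose degrees satisfy $d_1\ge\cdots\ge d_N$.

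\begin{theorem}\label{graphs}
The smallest circuit solving monotone degree sequence optimization has size $\Theta(N^5)$. If the number of edges is prescribed, then size $O(N^7)$ always suffices, and size $\Omega(N^7)$ is necessary for a suitable number of edges.
\end{theorem}

The best earlier running times that we know of are $O(m^5n^4)$ for matrices and $O(N^7)$ for graphs. These are the bounds recorded in \cite{Onn2} for the algorithms of \cite{KO} and of Deza, Levin, Meesum and Onn \cite{DLMO}. With $e$ edges prescribed, \cite{DLMO} gives $O(N^5e^2)$, which can be of order $N^9$. That result is stated for identical functions, but it covers the monotone problem, as observed in \cite{Onn2}. The {\em uniform} line sum problem, with one function for all rows and one for all columns, reduces to the monotone one \cite{KO}. So Theorem \ref{upper} solves it with $O(n^2)$ operations for every fixed $m$, a bound obtained in \cite{Onn2} for $m=2$. Our digraphs are more economical versions of the dynamic programs in \cite{DLMO,KO,Onn1}.

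Onn \cite{Onn3} recently proved that both the matrix problem and the graph problem are NP-hard once monotonicity is dropped, refuting the conjecture in \cite{KO}. We know of no earlier superlinear lower bound for the monotone problems. The framework of our lower bounds is due to Jerrum and Snir \cite{JS}, see also Jukna \cite{Juk}: a circuit must generate exactly the feasible solutions, and one bounds how many of them can pass through one node. Lemma \ref{boxes} adapts this to affine sources. What is new is the two families of hard matrices and their analysis. We pass from matrices to graphs by the standard device of adding a clique, as in \cite{Onn3}.

Our lower bounds do not apply to algorithms that branch on the data or subtract intermediate values, and they do not apply to the uniform problem. Whether the uniform problem has substantially smaller circuits remains open.

\section{Proofs}

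Call $(r,c)$ {\em feasible} if it is the pair of row and column sum tuples of a monotone $(0,1)$-matrix, with $e$ ones when this number is prescribed. The {\em conjugate} $s$ of $r$ is given by $s_j=|\{i:r_i\ge j\}|$. The upper bounds for matrices rest on the criterion of Ryser \cite{Rys}.

\begin{proposition}\label{ryser}
Nonincreasing tuples $r\in\{0,\dots,n\}^m$ and $c\in\{0,\dots,m\}^n$ are the line sums of a $(0,1)$-matrix if and only if $\sum_{j\le k}(s_j-c_j)\ge0$ for all $k\in[n]$, with equality for $k=n$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{upper}]
Take as vertices all integer quadruples $(j,s,y,\sigma)$ with $0\le j\le n$, $0\le s,y\le m$ and $0\le\sigma\le mn$. From $(j,s,y,\sigma)$ draw those of the following edges whose head is a vertex:
$$\begin{array}{ll}
\text{to }(j,s-1,y,\sigma)&\text{of length }f_s(j),\\
\text{to }(j,s,y-1,\sigma)&\text{of length }0,\\
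\text{to }(j+1,s,y,\sigma+s-y)&\text{of length }g_{j+1}(y).
\end{array}$$
This digraph is acyclic and has $O(m^3n^2)$ edges.

Consider a path from $(0,m,m,0)$ to $(n,0,0,0)$. Read an edge of the first kind as setting $r_s=j$, and an edge of the third kind as setting $c_{j+1}=y$. This defines nonincreasing tuples $r,c$ whose cost is the length of the path. When $j$ is raised to $j+1$, the rows not yet set are exactly those with $r_i\ge j+1$, so the second coordinate equals $s_{j+1}$. Hence $\sigma$ runs through the partial sums in Proposition \ref{ryser}, and $(r,c)$ is feasible.

Conversely, every feasible pair arises from a path. For $j=0,\dots,n-1$, lower $s$ to $s_{j+1}$ and $y$ to $c_{j+1}$, and then raise $j$. At the end lower $s$ and $y$ to zero. So a shortest path gives optimal line sums. The Gale--Ryser algorithm \cite[Chapter 3]{Bru} then builds a matrix with $O(m^2n)$ further operations.
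\end{proof}

For instance, the matrix in the introduction corresponds to the path
\begin{align*}
(0,2,2,0)\to(0,2,1,0)&\xrightarrow{g_1(1)}(1,2,1,1)\xrightarrow{f_2(1)}(1,1,1,1)\xrightarrow{g_2(1)}(2,1,1,1)\\
&\xrightarrow{f_1(2)}(2,0,1,1)\xrightarrow{g_3(1)}(3,0,1,0)\to(3,0,0,0)\ .
\end{align*}

We turn to the lower bounds. Let $Z$ be a finite nonempty set of tuples $z=(z_i)_{i\in I}$. For matrices, $I$ is the set of lines and $Z$ is the set of feasible pairs. A {\em box} is a set $Y\subseteq Z$ with a partition of $I$ into three {\em parts}, possibly empty, that has the following property: for all $z,z'\in Y$ and every part $S$, the {\em hybrid} equal to $z'$ on $S$ and to $z$ elsewhere lies in $Z$. A subset of a box is a box with the same parts.

Suppose a tuple $z$ is assigned an odd number of elements of $I$, called its {\em marks}. These may depend on $z$. A box {\em captures} $z$ if it contains $z$ and one of the following holds:
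\begin{itemize}
\item {\em balanced case:} each part contains less than half of the marks of $z$;
\item {\em frozen case:} more than half of the marks of $z$ are indices at which all tuples in the box agree.
\end{itemize}
In the balanced case every part contains a mark, since two parts cannot contain them all.

\begin{lemma}\label{boxes}
Suppose a circuit of size $K$ computes $\min_{z\in Z}\sum_{i\in I}w_i(z_i)$ for all integer tables $w_i$. Then there is a list of at most $2K+1$ boxes such that every $z\in Z$, however it is marked, is captured by a box on the list.
\end{lemma}

\begin{proof}
Identify $z$ with the $(0,1)$-vector whose $i$th segment is the $z_i$th unit vector, so that its cost is $w\cdot z$. Attach a set $P_u$ of integer vectors to each node $u$. At a source it consists of the coefficient vector. At a node with predecessors $u',u''$, it is $P_{u'}\cup P_{u''}$ for a minimum and the Minkowski sum $P_{u'}+P_{u''}$ for a sum. Let $P$ be the set at the output.

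Evaluate the circuit at $\lambda w$, divide by $\lambda$, and let the integer $\lambda$ tend to infinity. The constant terms vanish, giving $\min_{p\in P}w\cdot p=\min_{z\in Z}w\cdot z$ for all integer $w$. So $P$ and $Z$ have the same convex hull. The integer points of a $(0,1)$-polytope are exactly its vertices, and therefore $P=Z$.

Say that a set of vectors {\em varies} at $i$ if their $i$th segments are not all equal. If $Q+Q'\subseteq Z$, then $Q$ and $Q'$ cannot both vary at $i$. Otherwise take $a,b\in Q$ that differ at $i$, and $a',b'\in Q'$ that differ at $i$. In the identity $(a+a')+(b+b')=(a+b')+(b+a')$, the $i$th segments of the four terms are unit vectors. The first of them differs from both of those on the right, which is impossible.

Let $S_u$ be the set of indices at which $P_u$ varies, and let $V_u=\{v:P_u+v\subseteq Z\}$. By the last paragraph, $V_u$ varies only outside $S_u$. Ignoring nodes with $V_u=\emptyset$, we list the following sets.
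\begin{itemize}
\item For a sum node $u$, the set $P_{u'}+P_{u''}+V_u$, with parts $S_{u'}$, $S_{u''}$ and $I\setminus S_u$. By the last paragraph, $S_u$ is the disjoint union of $S_{u'}$ and $S_{u''}$.
\item For a minimum node $u$ and each predecessor $u'$, the set $P_{u'}+V_u$, with parts $S_{u'}$, $I\setminus S_u$ and $S_u\setminus S_{u'}$. This set does not vary on the third part.
\item The set $Z$, with parts $I,\emptyset,\emptyset$.
\end{itemize}
Each summand varies only on its own part, so exchanging summands produces the required hybrids. Thus all these sets are boxes.

Now take a marked $z$, and call a node $u$ {\em heavy} if $S_u$ contains more than half of its marks. If the output is not heavy, the last box captures $z$. Otherwise start at the output, and keep moving to a heavy predecessor $u$ with $z\in P_u+V_u$ for as long as there is one. Sources are not heavy, so we stop at a sum or minimum node $u$.

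If $u$ is a sum node, then $z$ lies in its box, and also in $P_{u'}+V_{u'}$ and $P_{u''}+V_{u''}$. So neither predecessor is heavy, and we are in the balanced case. If $u$ is a minimum node, then $z\in P_{u'}+V_u\subseteq P_{u'}+V_{u'}$ for some predecessor $u'$, which is therefore not heavy. Each of the first two parts of this box contains less than half of the marks. Depending on the third part, we are in the balanced or the frozen case.
\end{proof}

It remains to find large families of which every box captures only a small fraction. We build them from the following tuples. Fix indices $\alpha_0<\cdots<\alpha_L$, called {\em anchors}. A {\em staircase} has as integer {\em parameters} the {\em levels} $x_0>\cdots>x_L$ and, for each $p\in[L]$, a {\em position} $t_p$ and a value $\xi_p$ with
$$\alpha_{p-1}<t_p<\alpha_p\ ,\qquad x_p\le\xi_p<x_{p-1}\ .$$
Its component at $t_p$ is $\xi_p$. Its other components are $x_0$ before $t_1$, then $x_p$ between $t_p$ and $t_{p+1}$, and $x_L$ after $t_L$. For instance, anchors $1,5,9$, levels $9,5,2$, and $(t_1,\xi_1)=(3,7)$, $(t_2,\xi_2)=(8,3)$ give $(9,9,7,5,5,5,5,3,2)$.

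{\em Zone} $p$ consists of the lines $\alpha_{p-1},\dots,\alpha_p$, so adjacent zones share an anchor. Its {\em pivot} is line $t_p$, and its {\em total} is the sum of its components. For fixed levels, the total is $t_p(x_{p-1}-x_p)+\xi_p$ plus a constant. Hence it determines $(t_p,\xi_p)$, and it ranges over $(\alpha_p-\alpha_{p-1}-1)(x_{p-1}-x_p)$ consecutive integers. In particular, distinct parameters give distinct staircases. Given a box, a zone is {\em cut} if it meets more than one part. Between two uncut zones of a staircase that lie in different parts there is always a cut zone.

We count the tuples that a box captures by describing each of them through only some of its parameters. The omitted parameters are {\em recovered} if they can be computed from the box, the retained parameters, and $O(1)$ bits of advice. The advice says, among other things, which parameters were omitted.

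\begin{lemma}\label{cut}
Let $Y$ be a box of feasible pairs whose row sums are staircases with common anchors, and suppose zone $p$ is cut. Then, for each member of $Y$, one of $x_{p-1},x_p,t_p$ can be recovered without using any other parameter. The same holds for columns.
\end{lemma}

\begin{proof}
Fix rows $i,i+1$ of the zone in different parts, and let $\theta$ be the least value of $r_i$ over $Y$. Hybrids are nonincreasing, so every member satisfies $r_i\ge\theta\ge r_{i+1}$. Either $t_p\in\{i,i+1\}$, or $r_i=r_{i+1}$ is one of the levels $x_{p-1},x_p$, and then this level equals $\theta$.
\end{proof}

Note that nonadjacent cut zones yield distinct parameters.

\medskip
We now define the first family. Let $400\le m\le n$, $a=\lfloor(m-1)/13\rfloor$ and $b=\lfloor n/28\rfloor$. Take the anchors $\alpha_p=1+pa$ for $0\le p\le12$, and $\alpha_{13}=m$. Let $\F$ consist of all pairs $(r,c)$ such that:
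\begin{itemize}
\item $r$ is a staircase with $(26-2p)b<x_p\le(27-2p)b$ for $p=0,\dots,13$;
\item the number $y=\sum_i(r_i-x_{13})/(x_0-x_{13})$ is an integer;
\item $c_j=m$ for $j\le x_{13}$, $c_j=y$ for $x_{13}<j\le x_0$, and $c_j=0$ for $j>x_0$.
\end{itemize}
Since $r_1=x_0$ and $r_m=x_{13}$, we have $0<y<m$. The marks of a member are its $13$ pivots.

Here the first row sum is the number of nonzero columns, and the last row sum is the number of full columns. These two links join the chain of rows and the chain of columns into a ring. A typical balanced box cuts the ring twice, losing a factor of $m$ each time. It also fixes one large partial sum and one further row sum, losing factors of $mn$ and $n$.

\begin{lemma}\label{ring}
The family $\F$ consists of $\Omega(m^{13}n^{26})$ feasible pairs, and every box captures $O(m^{10}n^{24})$ of them.
\end{lemma}

\begin{proof}
To realize a member, fill the first $x_{13}$ columns with ones and the last $n-x_0$ with zeros. Row by row, place the remaining $r_i-x_{13}\le x_0-x_{13}$ ones cyclically in the middle columns, each row continuing where the previous one stopped. Every middle column receives $y$ ones.

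There are $b^{14}$ choices of levels, and then at least $(a-1)b$ choices for each of zones $2,\dots,13$. The total of zone $1$ ranges over at least $(a-1)b$ consecutive integers. As $x_0-x_{13}<27b$, at least $\lfloor(a-1)/27\rfloor=\Omega(m)$ of them make $y$ an integer. Hence $|\F|=\Omega(m^{13}n^{26})$.

Let $Y$ be the set of members captured by a given box. A member is described by the $27$ parameters $x_p,\xi_p$, with at most $n$ values each, and the $14$ parameters $t_p,y$, with at most $m$ values each. We must improve the resulting bound $m^{14}n^{27}$ by a factor of order $m^4n^3$. Since $m\le n$, it is enough to recover, for each $z\in Y$, seven parameters of which at least three are among the $\xi_p$.

In the frozen case, seven of the $\xi_p$ are recovered from their positions $t_p$. So assume the balanced case, in which each part contains between one and six pivots of $z$. The {\em balance} of a part is the sum of its row sums minus the sum of its column sums. In every hybrid the rows and the columns have the same total, so each part has the same balance in all members of $Y$.

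Suppose at least seven zones are cut. Four of them are pairwise nonadjacent, and Lemma \ref{cut} recovers four levels or positions. Choose one pivot in each part. Once all other parameters are known, the three balances recover the values $\xi_p$ of these pivots, and we are done.

Now suppose at most six zones are cut. Then at least seven are uncut, and they cannot all lie in one part, because each contains a pivot. Let $p<q$ be uncut zones in different parts $S_1,S_2$, and let $S_3$ be the third part. A cut zone between them recovers one of $x_p,\dots,x_{q-1},t_{p+1},\dots,t_{q-1}$. We recover a second parameter, outside this list and other than $t_p,t_q$, as follows. If some zone before $p$ or after $q$ is cut, Lemma \ref{cut} supplies it. Otherwise row $1$ lies in $S_1$ and row $m$ lies in $S_2$. We claim that one of the parameters $x_0,x_{13},y$ of $z$ then takes its least or greatest value over $Y$, and so is recovered.

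Assume that neither $x_0$ nor $x_{13}$ does. Take $z',z''\in Y$ with $x_0''<x_0<x_0'$. Row $1$ and column $x_0+1$ lie in the same part. Otherwise a hybrid of $z'$ and $z$ has a row sum $x_0'>x_0$, while its column $x_0+1$, and hence every later column, is zero. Columns $x_0$ and $x_0+1$ also lie in the same part, for otherwise a hybrid of $z''$ and $z'$ has a zero column before a nonzero one. So column $x_0$ lies in $S_1$.

Next take $z',z''\in Y$ with $x_{13}'<x_{13}<x_{13}''$. Row $m$ and column $x_{13}$ lie in the same part, for otherwise a hybrid of $z'$ and $z$ has $x_{13}$ full columns and a row sum below $x_{13}$. Columns $x_{13}$ and $x_{13}+1$ lie in the same part, for otherwise a hybrid of $z'$ and $z''$ has a full column after one that is not full. So column $x_{13}+1$ lies in $S_2$.

Column $13b$ lies strictly between columns $x_{13}+1$ and $x_0$, and it is separated by the partition from at least one of them. Both of these have sum $y$ in $z$, while column $13b$ has sum $y'$ in any member $z'$. If it is separated from column $x_{13}+1$, monotonicity of the hybrids gives $y\ge y'$ for all $z'\in Y$. If it is separated from column $x_0$, we get $y\le y'$ for all $z'\in Y$. This proves the claim.

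Finally, choose a pivot $t_u$ in $S_3$, and omit also $\xi_u,t_p,\xi_p,t_q,\xi_q$. The balance of $S_3$ recovers $\xi_u$. The balances of $S_1$ and $S_2$ give the totals of zones $p$ and $q$, and so recover the other four. With the two parameters above, this makes seven.
\end{proof}

\begin{proof}[Proof of Theorem \ref{lower}]
For a circuit of size $K$, the at most $2K+1$ boxes of Lemma \ref{boxes} capture all of $\F$. Lemma \ref{ring} gives $2K+1=\Omega(m^3n^2)$.
\end{proof}

The proof works for any set $Z$ of feasible pairs that contains $\F$. So the bound holds already for matrices with just two distinct nonzero column sums, those of type $2$ in the terminology of \cite{KO}.

\medskip
When the number of ones is prescribed, a box fixes the row total and the column total of each part separately. To exploit this we need a family in which rows and columns are linked in many places. The links come from equality in the following inequality, which holds for every $(0,1)$-matrix because its left side is at most the number of ones in the upper left $l\times k$ corner:
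\begin{equation}\label{corner}
\sum_{i\le l}r_i-\sum_{j>k}c_j\ \le\ lk\ .
\end{equation}

Let $m=n$ be large, $e=\lfloor n^2/2\rfloor$, $B=201$ and $\rho=n/B$. Both $r$ and $c$ will be staircases. For $\beta\in[B]$ and $0\le p\le101$, each has an anchor at
$$\left\lfloor\Big(\beta-1+\frac{p+1}{103}\Big)\rho\right\rfloor\qquad\text{with {\em nominal} level}\qquad\Big(B-\beta+0.55-\frac{p}{1010}\Big)\rho\ .$$
The nominal position of a zone is its midpoint. Zones between two anchors with the same $\beta$ are {\em ordinary}. The other $B-1$ zones of each staircase are {\em sharp}. In a sharp zone we require $\xi$ to equal the lower level, and do not count it as a parameter.

Let $l_\beta+1$ and $k_\beta+1$ be the positions of the $\beta$th sharp zones of $r$ and $c$, and put $l_0=k_0=0$ and $l_B=k_B=n$. {\em Block} $\beta$ consists of the rows $l_{\beta-1}<i\le l_\beta$ and the columns $k_{B-\beta}<j\le k_{B-\beta+1}$. It contains $101$ ordinary row zones and $101$ ordinary column zones.

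Fix a sufficiently small constant $\delta>0$. Let $\G$ consist of all such pairs whose levels and positions are within $\delta n$ of nominal, and which satisfy $\sum_i r_i=e$ and
\begin{equation}\label{tight}
\sum_{i\le l_\beta}r_i-\sum_{j>k_{B-\beta}}c_j\ =\ l_\beta k_{B-\beta}\ ,\qquad\beta\in[B]\ .
\end{equation}
Let $D$ be the number of parameters of such a pair, an absolute constant. Mark the pivots of all $101$ ordinary row zones of the middle block, and the pivot of the first ordinary row zone of each other block. This gives $301$ marks.

\begin{lemma}\label{ladder}
The family $\G$ consists of $\Omega(n^{D-2B-2})$ feasible pairs, and every box of feasible pairs with $e$ ones captures $O(n^{D-2B-9})$ of them.
\end{lemma}

\begin{proof}
For the lines of block $\beta$, define reduced sums $\bar r_i=r_i-k_{B-\beta}$ and $\bar c_j=c_j-l_{\beta-1}$. Taking successive differences, \eqref{tight} says exactly that in each block the reduced row sums and the reduced column sums have the same total $T$. If the block has $u$ rows and $v$ columns, then for small $\delta$ we have $0.4v\le\bar r_i\le0.6v$ and $0.4u\le\bar c_j\le0.6u$. The matrix $(\bar r_i\bar c_j/T)$ has these line sums, and its entries lie in $[0,0.9]$. By integrality of network flows, some $(0,1)$-matrix has the same line sums. Place such a matrix in each block, with ones to its left and zeros to its right. This realizes $(r,c)$.

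To count members, reserve one ordinary column zone in each block and one ordinary row zone in block $1$, and put their pivots provisionally at their midpoints. Let $\varepsilon$ be a small constant multiple of $\delta$. Choose all levels and all unreserved positions within $\varepsilon n$ of nominal, and all unreserved parameters $\xi$ arbitrarily. There are $\Omega(n^{D-2B-2})$ such choices. By symmetry, the nominal reduced sums in each block have average $\rho/2+O(1)$, and so the nominal number of ones is $n^2/2+O(n)$. Hence all required equations hold up to an error $O(\varepsilon n^2+n)$. The total of a reserved zone can be changed by any integer of absolute value up to a constant times $\delta n^2$. So the reserved row zone can make $\sum_i r_i=e$, and the reserved column zones can then equalize the totals in every block. Thus each choice extends to a member of $\G$.

Let $Y$ be the set of members captured by a given box. Every parameter has at most $n$ values, so it is enough to recover $2B+9$ parameters of each $z\in Y$. In the frozen case, recover nine marked values $\xi$ from their positions. Then use \eqref{tight} to recover the total, and hence $(t,\xi)$, of one ordinary column zone in each block.

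From now on assume the balanced case, so each part contains between $1$ and $150$ marks of $z$. We have two kinds of equations.
\begin{itemize}
\item[(a)] The row sums of a part have the same total in all members of $Y$, since every hybrid has $e$ ones.
\item[(b)] The balance of the intersection of a part with a block is the same in all members of $Y$ that have the same sharp positions.
\end{itemize}
To prove (b), take two such members. Both satisfy \eqref{tight}, and their hybrids satisfy \eqref{corner}. Exchanging a part in either direction shows that it contributes the same amount to the left side of \eqref{tight} in both members. Taking successive differences gives (b).

We always begin by recovering $\pi$ parameters from $\pi$ pairwise nonadjacent cut zones, using Lemma \ref{cut}. All other omitted parameters will be positions of uncut ordinary zones or values $\xi$. So after this first step all levels and sharp positions are known, and (b) can be used. For each block and each part that contains an uncut ordinary zone of that block, select one such zone and omit its $(t,\xi)$. These two parameters are recovered from (b).

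Let $\kappa$ be the number of cut zones. We may take $\pi\ge\kappa/2$, and at most $\kappa/202$ blocks have no uncut ordinary zone. If $\kappa\ge20$, we have therefore recovered at least $2B-\kappa/101+\kappa/2\ge2B+9$ parameters.

So assume $\kappa\le19$. Then every block has uncut ordinary zones among both its rows and its columns. If all of these lie in one part, that part {\em owns} the block. Otherwise the block is {\em mixed}. Let $\mu$ be the number of mixed blocks, and $\omega$ the number of parts that own a block.

For each such part, choose one block that it owns, and select there an uncut ordinary row zone and an uncut ordinary column zone instead of a single zone. All selected zones can still be recovered. First, (b) recovers those outside the $\omega$ chosen blocks. Each owner then contains just one unknown row zone, which (a) recovers. Last, (b) recovers the remaining column zones. We thus recover at least $2B+2\mu+2\omega+\pi$ parameters, which is enough if $\mu\ge5$.

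Assume $\mu\le4$. Of the $200$ blocks other than the middle one, at least $200-4-19=177$ are owned and have their marked zone uncut, so that their mark lies in the owner. As $177>150$, there are two distinct owners $S_1,S_2$. Hence both staircases have a cut zone, and we may take $\pi\ge2$. Let $S_3$ be the third part.

Suppose $S_3$ contains an uncut ordinary zone. The block of that zone is mixed or owned by $S_3$, so $\mu+\omega\ge3$. The staircase of that zone has uncut zones in all three parts, so it has two nonadjacent cut zones. Together with a cut zone of the other staircase, this allows $\pi\ge3$. Thus $2\mu+2\omega+\pi\ge9$, as required.

Suppose $S_3$ contains no uncut ordinary zone. Then no selected zone meets $S_3$. So we may also omit the value $\xi$ of a marked row in $S_3$, and recover it from (a) immediately after the first step. It now suffices to have $2\mu+2\omega+\pi\ge8$, which holds if $\mu\ge1$. If $\mu=0$, every block is owned by $S_1$ or $S_2$, say the middle one by $S_1$. Then $S_1$ contains at least $101-19=82$ marks of the middle block, and hence at most $68$ other marks. On each side of the middle block, at least $100-19=81$ blocks have their mark in their owner. So $S_2$ owns a block on each side. Each staircase therefore has two nonadjacent cut zones. We may take $\pi\ge4$, and again $2\mu+2\omega+\pi\ge8$.
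\end{proof}

\begin{proof}[Proof of Theorem \ref{ones}]
The lower bound follows from Lemmas \ref{boxes} and \ref{ladder}. For the upper bound, add a coordinate to the digraph in the proof of Theorem \ref{upper}. It records the total of the column sums set so far, takes $n^2+1$ values, and is required to end at $e$.
\end{proof}

For graphs we use H\"asselbarth's form of the Erd\H{o}s--Gallai criterion, see \cite{SH}.

\begin{proposition}\label{graphic}
Let $d\in\{0,\dots,N-1\}^N$ be nonincreasing with conjugate $s$, and let $h=|\{i:d_i\ge i\}|$. Then $d$ is the degree sequence of a simple graph if and only if $\sum_i d_i$ is even and $\sum_{i\le k}(s_i-d_i-1)\ge0$ for all $k\in[h]$.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{graphs}]
For the upper bounds, take the vertices $(k,s,y,\sigma)$ with $0\le k\le s\le N$, $0\le y<N$ and $0\le\sigma\le N^2$. From $(k,s,y,\sigma)$ draw those of the following edges whose head is a vertex:
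$$\begin{array}{ll}
\text{to }(k,s-1,y,\sigma)&\text{of length }f_s(k),\\
\text{to }(k,s,y-1,\sigma)&\text{of length }0,\\
\text{to }(k+1,s,y,\sigma+s-y-1)&\text{of length }f_{k+1}(y),\text{ provided }y\ge k+1.
\end{array}$$
An edge of the first kind sets $d_s=k$, and an edge of the third kind sets $d_{k+1}=y$. A path from $(0,N,N-1,0)$ to a vertex $(h,h,y,\sigma)$ defines a tuple with $d_1\ge\cdots\ge d_h\ge h\ge d_{h+1}\ge\cdots\ge d_N$, whose cost is the length of the path. When $k$ is raised to $k+1$, the indices $i$ with $d_i\ge k+1$ are exactly those with $i\le s$, so the second coordinate equals $s_{k+1}$. Hence the tuple satisfies the inequalities of Proposition \ref{graphic}. Conversely, every nonincreasing tuple satisfying them arises from a path, as in the proof of Theorem \ref{upper}. Moreover,
$$\sum_{i=1}^N d_i\ =\ \sum_{i\le h}(d_i+s_i)-h^2\ =\ \sigma-h(h-1)+2\sum_{i\le h}d_i\ .$$
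So the paths that give degree sequences are those ending with $\sigma$ even, and we obtain a circuit of size $O(N^5)$. To prescribe the number of edges, also record $\sum_{i\le k}d_i$, at the cost of a factor $O(N^2)$.

For the lower bounds, let $m=n=\lfloor N/2\rfloor$. Use the family $\F$ for the unrestricted problem, and the family $\G$ for the problem with $\binom n2+\lfloor n^2/2\rfloor$ edges. To a member $(r,c)$ assign
$$d=(r_1+n-1,\dots,r_n+n-1,c_1,\dots,c_n)\ ,$$
followed by a zero if $N$ is odd, and keep its marks. This tuple is nonincreasing because $r_n\ge1$. It is the degree sequence of the bipartite graph of a matrix realizing $(r,c)$, with a clique added on the rows.

Every graph on $[N]$ satisfies $\sum_{i\le n}d_i-\sum_{i>n}d_i\le n(n-1)$. Equality holds exactly when the first $n$ vertices form a clique and the others form an independent set. Apply Lemma \ref{boxes} to a circuit for the graph problem, and consider two assigned tuples in one of its boxes. Exchanging a part between them gives two hybrids, both degree sequences, whose sum equals the sum of the two tuples. Both tuples attain equality above, and so both hybrids do. Removing the clique from realizations of the hybrids shows that the corresponding hybrids of line sums are feasible.

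So the members whose tuples lie in a listed box form a box for the matrix problem, and these boxes together capture the whole family. By Lemmas \ref{ring} and \ref{ladder}, their number is $\Omega(N^5)$ and $\Omega(N^7)$ respectively.
\end{proof}

\end{document}
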